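# When Can One Exam Format Replace Another?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Munie and Shoham's model of a qualifying examination, professors are divided into committees that question a student separately and then pool their observations. We ask when one such format is at least as good as another *whatever the structure of the student's knowledge*. For long exams and professors who err independently, the exact answer is a packing condition. For identical professors with equal time it has a closed form. Let $\gamma_k$ be the probability that a vote of $k$ professors is right minus the probability that it is wrong. A committee of size $k$ can replace committees of sizes $j_1,\dots,j_r\le k$ if and only if $\gamma_{j_1}+\dots+\gamma_{j_r}\le\gamma_k$. Packing is the only constraint on the utilities of formats. In particular, every ranking of the ways to divide a given number of identical professors occurs.

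## 1. Introduction

Munie and Shoham (2008) begin with three ways of examining a graduate student: a long session before a committee, a round of short one-on-one interviews, and a written exam. They show that a single grand committee is much better than lone professors in some networks and much worse in others. They also show that choosing between the two for a given network is NP-hard.

A department, however, fixes its format once and uses it for many fields and many kinds of student. It would like to know which changes of format are always safe. Adding a member to a committee is one. Are there others?

There are. A professor's impression of an answer is partly noise, and noise can be produced without asking anything. A reliable committee can therefore impersonate a less reliable one while skipping some of its questions, and use the time saved to impersonate another. For example, if each professor misjudges an answer with probability $0.4$, a committee of seven can do the work of two lone professors in every network, while a committee of six cannot. We prove that such impersonation accounts for every safe change of format.

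Section 2 sets up the model and Section 3 reviews earlier work. In Section 4 we characterize replacement for arbitrary committees and durations. In Section 5 we derive the closed form for identical professors and find a change of behavior at error rate $1/4$. In Section 6 we determine how long a written exam must be to replace a committee.

## 2. The Basic Model

We use the multiple-professor model of Munie and Shoham, with a specific form of noise. Its ingredients are:

- a finite set of *topics* (knowledge nodes) $X_i\in\{-1,+1\}$, jointly distributed according to an arbitrary Bayesian network;
- a fixed threshold $\theta\in(0,1)$;
- for each topic, a supply of questions too large to be exhausted;
- for each professor $p$, an error rate $\varepsilon_p\in(0,1/2)$; and
- a *format* $F=((A_1,\alpha_1),\dots,(A_r,\alpha_r))$, a list of disjoint nonempty committees $A_i$ with durations $\alpha_i>0$.

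The value $+1$ means that the student knows the topic. The correct verdict is to pass when at least a $\theta$ fraction of the topics are known. Utility is $1$ for a correct verdict and $0$ otherwise.

When committee $A$ asks a question on topic $i$, each member $p$ forms an impression, equal to $X_i$ with probability $1-\varepsilon_p$ and to $-X_i$ otherwise. All errors are independent. We call the vector of impressions a *poll* and write $W_A(y\mid x)$ for its law when $X_i=x$. Note that $W_A(-y\mid -x)=W_A(y\mid x)$.

At scale $d$, committee $A_i$ asks at most $\alpha_i d$ questions, choosing each from its own earlier polls. The verdict is based on all polls of all committees. Let $EU_d(F)$ be the best achievable expected utility. Randomization does not increase it, since the coins can be fixed at their best values. The original model has all $\alpha_i=1$, with $d$ the budget per professor.

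**Definition 1.** *Format $G$ replaces format $F$ if, for every $\eta>0$ and all sufficiently large $d$, the inequality $EU_{(1+\eta)d}(G)\ge EU_d(F)-\eta$ holds in every network.*

The two formats need not use the same professors. They remain fixed as $d$ grows.

## 3. Related Work

Earlier work falls into three groups: testing, the comparison of statistical experiments, and query complexity with noise.

On testing, the closest result is Theorem 10 of Munie and Shoham (2008). It separates the two extreme committee structures, in a model where the distribution of each professor's impressions may be chosen freely. We compare all structures, with the error rates prescribed in advance. Work on adaptive mastery tests (Bartroff, Finkelman, and Lai 2008) and on strategic examinees (Deb and Stewart 2018) concerns a single examiner.

Blackwell (1953) characterized when one experiment is better than another in all decision problems. Greenshtein (1996) treats sequential experiments, and Moscarini and Smith (2002) and Mu et al. (2021) treat large samples about a fixed unknown state. In our problem the number of unknowns is unbounded, and several observers choose what to observe without communicating. The cost of reproducing one experiment by sequential sampling, which we use below, has been studied by Morris and Strack (2019) and Bloedel and Zhong (2020).

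A lone professor is a noisy decision tree in the sense of Feige et al. (1994). Simulating a noisy query by an occasional exact one is standard. The examples of Gavinsky et al. (2019) and the approximate index function of Ben-David and Blais (2020) show that this simulation can be optimal in order of magnitude. Our gate construction adapts the approximate index function so that it gives exact constants, against all competing committees at once. We also use secret sharing in the manner of Ito, Saito, and Nishizeki (1987), and rejection sampling as in channel simulation (Harsha et al. 2010).

## 4. Analyzing the Basic Model

We first measure what it costs one committee to impersonate another on a single question. We then show that these costs determine the comparison of entire formats.

### An Exchange Rate

Fix committees $A$ and $B$ and a single topic $X$. A *$B$-procedure* is a randomized rule that polls $B$ on $X$ some number $N$ of times and then announces an element of $\{-1,+1\}^A$. The number $N$ is bounded, may be zero, and may depend on the polls seen so far. The *cost* of the procedure is $\mathbb E N$ when $X$ is uniform. It *imitates* $A$ if its announcement has law $W_A(\cdot\mid x)$ for both values $x$ of $X$. Let $\tau(A,B)$ be the infimum of the costs of $B$-procedures that imitate $A$.

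**Definition 2.** *The format $F=((A_i,\alpha_i))_i$ packs into $G=((B_l,\beta_l))_l$ if there is a map $h$ from the committees of $F$ to those of $G$ such that*
$$\sum_{i:\,h(i)=l}\alpha_i\,\tau(A_i,B_l)\le\beta_l\qquad\text{for every }l.$$

We call $A_i$ a *guest* of the *host* $B_{h(i)}$. Every format packs into itself, because $\tau(A,A)\le1$.

**Theorem 3.** *$G$ replaces $F$ if and only if $F$ packs into $G$. If it does not pack, there are $\eta>0$ and a sequence of networks in which $EU_d(F)\to1$ and $EU_{(1+\eta)d}(G)\to1/2$.*

The proof will use a dual description of $\tau$. There is a scoring rule under which $A$ earns $\tau(A,B)$ per question, while $B$ earns at most $1$.

**Lemma 4.** *The rate $\tau(A,B)$ is finite. There is a real function $g$ such that, for uniform $X$:*

1. *$\mathbb E\,g(X,Y)=\tau(A,B)$ when $Y$ is a poll of $A$;*
2. *$\mathbb E\,g(X,Y)\le\mathbb EN$ when $Y$ is the announcement of any $B$-procedure.*

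*Proof.* For a channel $V$ from $\{-1,+1\}$ to $\{-1,+1\}^A$, let $c(V)$ be the infimum cost of a $B$-procedure whose announcement has law $V$. Since procedures can be mixed, $c$ is convex.

By repeating the question and taking the majority of one member's impressions, $B$ obtains a bit $Z$ that differs from $X$ with an arbitrarily small probability $\delta$. Announcing $y$ with probability
$$\frac{(1-\delta)V(y\mid Z)-\delta V(y\mid -Z)}{1-2\delta}$$
produces exactly $V$, provided these numbers are nonnegative. All entries of $W_A$ are positive, so $c$ is finite on a neighborhood of $W_A$ in the space of channels.

Hence $c$ has a subgradient at $W_A$. That is, for some $g$ and all $V$,
$$c(V)\ge c(W_A)+\mathbb E_V\,g-\mathbb E_{W_A}\,g.$$
Add a constant to $g$ so that $\mathbb E_{W_A}g=c(W_A)=\tau(A,B)$. Both claims follow. □

### Imitation

**Theorem 5.** *If $F$ packs into $G$ and $\eta>0$, then $EU_{(1+\eta)d}(G)\ge EU_d(F)-e^{-\Omega(d)}$, uniformly over networks.*

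*Proof.* For each guest $A_i$, choose a procedure by which its host imitates it, with costs $c_i$ satisfying $\sum_{h(i)=l}\alpha_ic_i\le(1+\eta/2)\beta_l$. Modify each procedure so that, with probability $1/2$, it negates all the polls it receives and also its announcement. It still imitates $A_i$, and it now uses $c_i$ questions in expectation under either value of $X$.

Take an optimal strategy for $F$, padded so that $A_i$ asks exactly $\lfloor\alpha_id\rfloor$ questions. Each host runs the strategies of its guests one after another. It answers each of their questions by running the imitating procedure on that topic, with fresh questions and coins. Given the student's knowledge, the simulated polls have the same joint law as the real ones. We apply the verdict rule of $F$ to them.

This can fail only if a host runs out of time. Given the knowledge and the past, each simulated question of $A_i$ takes a bounded number of real questions, with mean $c_i$. By Azuma's inequality, host $l$ needs more than $(1+\eta)\beta_ld$ questions with probability $e^{-\Omega(d)}$. □

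### Separation

For the converse we need a task that another committee cannot finish faster than by imitating $A$.

A *gate* of length $n$ for $A$, hiding a bit $\sigma$, has two kinds of topics. The *key* consists of independent uniform bits $K_1,\dots,K_n$, independent of $\sigma$ and of all topics outside the gate. There is also one *cell* for each sequence $y=(y_1,\dots,y_n)$ of possible polls of $A$.

The sequence $y$ *fits* if, for each pair $(x,v)$, the fraction of positions $t$ with $(K_t,y_t)=(x,v)$ is within $n^{-1/3}$ of $\frac12W_A(v\mid x)$. Cell $y$ has value $\sigma$ if $y$ fits, and $-1$ otherwise. A committee *opens* the gate when it first asks about a cell that fits.

Committee $A$ can poll each key topic once and go to the cell indexed by the results. By Chebyshev's inequality, this opens the gate with probability $1-o(1)$.

**Lemma 6.** *Fix $A$, $B$ and constants $L,\delta>0$, and let $B$ ask at most $Ln$ questions. The probability that $B$ opens the gate having asked at most $(\tau(A,B)-\delta)n$ questions about its key is $e^{-\Omega(n)}$, uniformly over strategies and networks.*

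*Proof.* Until it opens the gate, $B$ behaves as it would if all cells of the gate were $-1$. We may therefore work in that modified network. There, given the history of $B$, the key bits are independent. Let $\pi_{t,s}$ be the posterior probability that $K_t=+1$ after $s$ questions, and let $N_s$ count the questions about the key among them.

Take $g$ from Lemma 4. Let $U(\pi)$ be the supremum of $\mathbb E[g(X,Y)-N]$ over $B$-procedures when $P(X=+1)=\pi$. Then $|U|\le\max|g|$ and $U(1/2)\le0$. A procedure may announce any $v$ at once, or take one poll and continue. Thus
$$U(\pi)\ge\mathbb E_\pi\, g(X,v)\quad\text{for all }v,\qquad U(\pi)\ge\mathbb E\,U(\pi')-1,$$
where $\pi'$ is the posterior after one poll. It follows that
$$\Phi_s=\sum_{t=1}^nU(\pi_{t,s})-N_s$$
is a supermartingale with bounded increments and $\Phi_0\le0$.

Fix $s<Ln$. By Azuma's inequality, $\Phi_s\le\delta n/3$ except with probability $e^{-\Omega(n)}$. Suppose question $s+1$ is about cell $y$. Given the history, $\sum_tg(K_t,y_t)$ is a sum of independent bounded variables with mean at most $\Phi_s+N_s$. By Hoeffding's inequality, it exceeds its mean by $\delta n/3$ with probability $e^{-\Omega(n)}$.

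Write $\tau=\tau(A,B)$. Outside these two events, $N_s\le(\tau-\delta)n$ implies
$$\sum_tg(K_t,y_t)\le(\tau-\delta/3)n.$$
If $y$ fits, however, this sum is $\tau n+O(n^{2/3})$, so for large $n$ the cell does not fit. A union bound over $s$ finishes the proof. □

Gates give more than a separation of two formats. They realize every assignment of utilities that respects packing.

**Theorem 7.** *Let $\mathcal F$ be a finite set of formats. Let $v:\mathcal F\to[1/2,1]$ satisfy $v(F)\le v(G)$ whenever $F$ packs into $G$. Then there is a sequence of networks in which $EU_d(F)\to v(F)$ for all $F\in\mathcal F$.*

*Proof.* Let $S$ be a uniform bit. List the formats in decreasing order of $v$. Form a Markov chain that starts at $S$ and has one bit $S_F$ for each format, each a noisy copy of its predecessor, with $P(S_F=S)=v(F)$.

For each $F=((A_i,\alpha_i))_{i\le r}$, draw *shares* $\sigma_{F,1},\dots,\sigma_{F,r}\in\{-1,+1\}$ uniformly subject to having product $S_F$. Hide $\sigma_{F,i}$ in a gate for $A_i$ of length $n_i=\lfloor\alpha_id-\sqrt d\rfloor$. All keys are independent.

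The topics of the network are those of the gates, together with *filler* topics. Given $S$, each filler is known independently with probability $\theta+S4^{-d}$. We include enough fillers that the correct verdict is $S$ with probability $1-o(1)$. It then suffices to study the probability of guessing $S$.

*Lower bound.* Each $A_i$ polls its key once and asks about the resulting cell $\lfloor\sqrt d\rfloor$ times. With probability $1-o(1)$ this reveals all shares of $F$, and hence $S_F$. So $EU_d(F)\ge v(F)-o(1)$.

*Upper bound.* Fix $G=((B_l,\beta_l))_l$ in $\mathcal F$ and a deterministic strategy for it. Make the fillers independent of $S$, each known with probability $\theta$. This changes the success probability by at most $4^{-d}$ times the number of questions.

Suppose $F$ does not pack into $G$. There are finitely many maps $h$, so for some $\delta>0$ each of them has an $l$ with
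$$\sum_{h(i)=l}\alpha_i\big(\tau(A_i,B_l)-\delta\big)>\beta_l .$$
If all gates of $F$ are opened, let $h$ assign to each gate a committee that opens it. By Lemma 6, outside an event of probability $o(1)$, that committee has spent more than $(\tau(A_i,B_{h(i)})-\delta)n_i$ questions on the key of gate $i$. For large $d$, some committee would then have exceeded its time. So all gates of $F$ are opened with probability $o(1)$, whatever the law of the shares.

Now replace the shares of $F$ by independent uniform bits. We claim that this changes the success probability by $o(1)$. Fix all other randomness, including the professors' errors. If the run on one share vector opens the set $O$ of gates of $F$, then every share vector that agrees with it on $O$ gives the same run. The runs therefore partition the share vectors into subcubes. A subcube with a free coordinate has the same probability whether or not the product of the shares is prescribed. The remaining subcubes are those on which all gates of $F$ are opened, which proves the claim.

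Make this replacement for each $F$ that does not pack into $G$. The run now depends on $S$ only through the bits $S_F$ with $F$ packing into $G$. By the Markov property, the best guess from these bits succeeds with probability $\max v(F)\le v(G)$. □

*Proof of Theorem 3.* If $F$ packs into $G$, apply Theorem 5. Otherwise, for small $\eta>0$, it also fails to pack into the format $G'$ obtained by multiplying the durations of $G$ by $1+\eta$. Apply Theorem 7 with $v(F)=1$ and $v(G')=1/2$. □

## 5. Identical Professors

Suppose all professors have error rate $\varepsilon$, and identify a committee with its size. Let $T_k$ be the sum of $k$ impressions of a uniform topic $X$, and put
$$\gamma_k=\mathbb E[X\operatorname{sign}T_k],\qquad u_k=P(T_k=0),$$
with $\operatorname{sign}0=0$ and $u_0=1$. The posterior mean of $X$ is $D_k=\tanh(\omega T_k)$, where $\tanh\omega=1-2\varepsilon$. So $\gamma_k=\mathbb E|D_k|$, which is also the total variation distance between $W_k(\cdot\mid+1)$ and $W_k(\cdot\mid-1)$. An additional vote improves the majority only by breaking a tie, so
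$$\gamma_k=\gamma_1\sum_{t<k}u_t,\qquad\gamma_1=1-2\varepsilon.\tag{1}$$

### Computing the Rate

**Lemma 8.** *We have $\tau(j,k)\ge\max\{j/k,\ \gamma_j/\gamma_k\}$. If $k$ divides $j$, then $\tau(j,k)=j/k$. If $\gamma_j\le(1-u_j)\gamma_k$, then $\tau(j,k)=\gamma_j/\gamma_k$.*

*Proof.* Consider an imitating procedure. Let $\kappa$ be the Kullback–Leibler divergence between the two laws of a single impression. The divergence between the laws of the procedure's history under $x$ and under $-x$ is $k\kappa\,\mathbb E[N\mid X=x]$. By data processing it is at least $j\kappa$. Hence $\tau\ge j/k$, and repetition gives equality when $k$ divides $j$.

If the posterior probability of $X=+1$ is $\pi\ge1/2$, the expected absolute posterior mean after one more poll is
$$\sum_y\big|\pi W_k(y\mid+1)-(1-\pi)W_k(y\mid-1)\big|\le(2\pi-1)+2(1-\pi)\gamma_k .$$
The case $\pi\le1/2$ is symmetric. Thus each poll raises the absolute posterior mean by at most $\gamma_k$ in expectation. It starts at $0$, and its final expectation must be at least $\gamma_j$. Hence $\tau\ge\gamma_j/\gamma_k$.

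Finally, suppose $p:=\gamma_j/\gamma_k\le1-u_j$. By (1), an even committee can ignore a member without changing $\gamma$, so assume $k$ is odd. Let $j'$ be the odd element of $\{j,j+1\}$. The hypothesis and (1) give $j'\le k$.

Consider the experiment that takes $j$ votes and, if $j$ is even and there is no tie, one more. It contains a poll of size $j$. Its sum $T$ and posterior mean $D$ satisfy
$$\mathbb E|D|=\gamma_j,\qquad P(T\ne0)=1-u_j,\qquad P(|T|>s)=P(|T_{j'}|>s)\quad(s\ge1).$$
We show that it can be imitated by polling $k$ professors once with probability $p$, and otherwise asking nothing.

By Blackwell's theorem, one experiment on $X$ can be generated from another if its posterior mean is smaller in the convex order. The laws here are symmetric, so it suffices to show that
$$\varphi(t)=p\,\mathbb E(|D_k|-t)_+-\mathbb E(|D|-t)_+\ge0\qquad(0\le t\le1).$$
We have $\varphi(0)=\varphi(1)=0$, and the right derivative is $\varphi'(t)=P(|D|>t)-p\,P(|D_k|>t)$. For $t<\tanh\omega$ this equals $1-u_j-p\ge0$.

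For odd $s\le k$, the ratio $P(|T_{j'}|=s)/P(|T_k|=s)$ is a constant multiple of
$$\binom{j'}{(j'+s)/2}\Big/\binom{k}{(k+s)/2}.$$
Increasing $s$ by $2$ multiplies $\binom n{(n+s)/2}$ by $(n-s)/(n+s+2)$, which increases with $n$. So the ratio is nonincreasing in $s$, and therefore so is the ratio of the tails. Once $\varphi'$ is negative, it stays nonpositive. Thus $\varphi$ rises and then falls, and $\varphi\ge0$. □

For example, take $\varepsilon=0.2$, so that $\tau(1,3)=1/1.32$. In the sense of Definition 1, a ninety-minute committee of three replaces fourteen eight-minute interviews, but not fifteen. No fixed number of such interviews replaces the committee, since a lone professor would need 270 minutes.

Because $\tau(1,1)=1$, comparing formats is hard even with no network in the input.

**Corollary 9.** *Deciding whether one format replaces another is NP-hard when durations are given in binary.*

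*Proof.* Lone professors with durations $\alpha_1,\dots,\alpha_r$ are replaced by two lone professors of duration $\frac12\sum\alpha_i$ each exactly when the $\alpha_i$ form a positive instance of PARTITION. □

### Equal Durations

For the rest of this section all durations are $1$, as in the original model. A format is then a list of committee sizes.

**Theorem 10.** *$G$ replaces $F$ if and only if the committees of $F$ can be assigned to those of $G$ so that, whenever a host of size $k$ receives guests of sizes $j_1,\dots,j_r$,*
$$j_1,\dots,j_r\le k\qquad\text{and}\qquad\gamma_{j_1}+\dots+\gamma_{j_r}\le\gamma_k .$$

*Proof.* Necessity follows from Theorem 3 and the lower bounds of Lemma 8.

For sufficiency, a sole guest of size $j\le k$ has $\tau(j,k)\le1$. If a host has several guests, each guest's size $j$ satisfies $\gamma_j+\gamma_1\le\gamma_k$. We claim that
$$u_j(\gamma_j+\gamma_1)\le\gamma_1.\tag{2}$$
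This gives $(1-u_j)\gamma_k\ge(1-u_j)(\gamma_j+\gamma_1)\ge\gamma_j$. Lemma 8 then yields $\tau(j,k)=\gamma_j/\gamma_k$, so the assignment is a packing.

For odd $j$, (2) is trivial. For $j=2i$, let $a_i=\binom{2i}i4^{-i}$, so that $u_{2i}\le a_i$ and $\sum_{l<i}a_l=2ia_i$. By (1), it is enough to check that $a_i+2ia_i^2\le1$. The left side is $1$ for $i=1$ and $15/16$ for $i=2$. For $i\ge3$ it is at most $5/16+2/\pi<1$, because $a_i\le1/\sqrt{\pi i}$. □

Whether one committee can ever do the work of two depends on the error rate.

**Corollary 11.** *The largest number of lone professors that a committee of size $k$ replaces is $\lfloor\gamma_k/\gamma_1\rfloor$. This is at least two for some $k$ if and only if $\varepsilon>1/4$. If $\varepsilon\le1/4$, then $G$ replaces $F$ exactly when, for every $i$, the $i$th largest committee of $G$ is at least as large as that of $F$ (missing committees having size zero).*

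*Proof.* Apply Theorem 10, using $\gamma_k<1$ and $\gamma_k\to1$. If $\varepsilon\le1/4$, any two guests have total $\gamma$ at least $2\gamma_1\ge1$, so each host takes at most one. □

By (1), as $\varepsilon\to1/2$ the ratio $\gamma_k/\gamma_1$ tends to a quantity asymptotic to $\sqrt{2k/\pi}$. A committee of $k$ very unreliable professors thus replaces about $\sqrt{2k/\pi}$ lone ones.

Regrouping a fixed faculty, on the other hand, is never safe.

**Corollary 12.** *Fix $m$ and any $\varepsilon\in(0,1/2)$. For every function $v$ from the integer partitions of $m$ to $[1/2,1]$, there is a sequence of networks in which $EU_d(F)\to v(F)$ for every partition $F$. In particular, every strict ranking of the committee structures occurs.*

*Proof.* Since $1-\gamma_k=\sum_y\min_xW_k(y\mid x)$, we have $1-\gamma_{a+b}\ge(1-\gamma_a)(1-\gamma_b)$, and hence $\gamma_{a+b}<\gamma_a+\gamma_b$. By Theorem 10, a host with several guests is strictly larger than their total size, and a host with one guest is at least as large as that guest. If both formats have $m$ professors, each host must therefore have exactly one guest, of its own size. So no partition of $m$ packs into another, and Theorem 7 applies to every $v$. □

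We can also count the professors needed to avoid choosing a structure at all.

**Corollary 13.** *If $\varepsilon\le1/4$, the smallest format that replaces every partition of $m$ has exactly $\sum_{i=1}^m\lfloor m/i\rfloor=m\ln m+O(m)$ professors.*

*Proof.* The greatest possible $i$th largest part in a partition of $m$ is $\lfloor m/i\rfloor$. Apply Corollary 11. □

## 6. From Oral to Written Exams

A written exam is a fixed list of questions, marked by one professor. It must be exponentially long to match a committee $A$, and we can identify the exponent. Let $R(y)=\frac12W_A(y\mid+1)+\frac12W_A(y\mid-1)$. Let
$$C=\mathbb E\log_2\frac{W_A(Y\mid X)}{R(Y)}<1$$
be the mutual information between a uniform topic and a poll. We write $EU_d(A)$ for the utility of $A$ alone with $d$ questions.

**Theorem 14.** *Let $\eta>0$. For large $d$, every network has a written exam with at most $2^{(C+\eta)d}$ questions and utility at least $EU_d(A)-\eta$. Conversely, there are networks in which $EU_d(A)\to1$ while every written exam with at most $2^{(C-\eta)d}$ questions has utility at most $1/2+o(1)$.*

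*Proof.* Fix an optimal deterministic strategy that asks exactly $d$ questions. Each sequence $y$ of $d$ polls determines topics $i_1,\dots,i_d$ and a verdict. Given the student's knowledge, $y$ has probability $\Lambda(y)\prod_tR(y_t)$, where
$$\Lambda(y)=\prod_t\frac{W_A(y_t\mid X_{i_t})}{R(y_t)}.$$
By the symmetry of $W_A$, under this law $\log_2\Lambda$ is a sum of $d$ independent bounded terms of mean $C$. So $\Lambda\le M:=2^{(C+\eta/2)d}$ with probability $1-o(1)$, uniformly over students.

Draw $\lceil dM\rceil$ independent sequences from $R^{\otimes d}$, and put $d^2$ questions on the written exam for each topic they involve. For large $d$ this is within the allowed length. Majority votes recover all these topics with probability $1-o(1)$, so we can compute $\Lambda$ on every drawn sequence.

Accept each sequence with probability $\Lambda/M$ if $\Lambda\le M$, and reject it otherwise. Each is accepted with probability $(1-o(1))/M$, so some sequence is accepted with probability $1-o(1)$. The first accepted one has the law of the committee's polls conditioned on $\Lambda\le M$. We return its verdict. Fixing the coins proves the first claim.

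For the second, use the network of Theorem 7 for the single format $((A,1))$ with $v=1$. It has one gate, of length $n=d-O(\sqrt d)$, hiding $S$. For a fixed cell $y$, the product $\prod_tW_A(y_t\mid K_t)/R(y_t)$ has mean $1$ over the key, and is at least $2^{(C-o(1))n}$ if $y$ fits. By Markov's inequality and a union bound, the written exam opens the gate with probability $o(1)$. Making the fillers independent of $S$ changes its success probability by at most $2^d4^{-d}$. After that change, an exam that does not open the gate learns nothing about $S$. □

## 7. Summary

We have determined when one exam format is at least as good as another for every structure of knowledge. This happens exactly when its committees have time to impersonate those of the other, and otherwise the gap in utility can approach its maximum. For identical professors with equal time, the test is to add up the advantages of majority votes. Every ranking of the divisions of a fixed faculty is possible, and a written exam needs $2^{(C+o(1))d}$ questions to match a committee in the worst case.

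The results concern long exams with independent, symmetric errors, and the separating networks have exponentially many topics. Imitation also relies on a fresh question being available whenever two guests examine the same topic. We leave open whether the condition of Theorem 10 remains sufficient when a topic may have only one question.

## References

Bartroff, J.; Finkelman, M.; and Lai, T. L. 2008. Modern sequential analysis and its applications to computerized adaptive testing. *Psychometrika* 73.

Ben-David, S., and Blais, E. 2020. A tight composition theorem for the randomized query complexity of partial functions. In *Proc. of FOCS*.

Blackwell, D. 1953. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24:265–272.

Bloedel, A. W., and Zhong, W. 2020. The cost of optimally acquired information. Working paper.

Deb, R., and Stewart, C. 2018. Optimal adaptive testing: Informativeness and incentives. *Theoretical Economics* 13:1233–1274.

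Feige, U.; Raghavan, P.; Peleg, D.; and Upfal, E. 1994. Computing with noisy information. *SIAM Journal on Computing* 23:1001–1018.

Gavinsky, D.; Lee, T.; Santha, M.; and Sanyal, S. 2019. A composition theorem for randomized query complexity via max-conflict complexity. In *Proc. of ICALP*.

Greenshtein, E. 1996. Comparison of sequential experiments. *Annals of Statistics* 24.

Harsha, P.; Jain, R.; McAllester, D.; and Radhakrishnan, J. 2010. The communication complexity of correlation. *IEEE Transactions on Information Theory* 56.

Ito, M.; Saito, A.; and Nishizeki, T. 1987. Secret sharing scheme realizing general access structure. In *Proc. of IEEE Globecom*.

Morris, S., and Strack, P. 2019. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper.

Moscarini, G., and Smith, L. 2002. The law of large demand for information. *Econometrica* 70.

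Mu, X.; Pomatto, L.; Strack, P.; and Tamuz, O. 2021. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89.

Munie, M., and Shoham, Y. 2008. Optimal testing of structured knowledge. In *Proc. of AAAI*.
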